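# The Cross-Match Discriminant Has Nearly Quadratic Worst-Case Variance in Every Dimension Above Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-match statistic counts the mixed-label edges in a minimum-length perfect matching of $N$ labeled points, and it gives a direct estimator of Henze-Penrose divergence. When the two classes have the same distribution, its variance is of order $N$ in every dimension. We show that this fails almost completely when they differ. For every $d\ge3$ there is a fixed pair of smooth bounded densities on $\mathbb R^d$, with unbounded support and with ratio as close to one as desired, for which the variance is at least $N^2/(\log N)^{C}$ for all large even $N$. In contrast, the variance is $O(N)$ for all densities on the line, as is the variance of the Friedman-Rafsky statistic in every fixed dimension. The plane remains open.

## 1. Introduction

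Divergence measures quantify how hard it is to tell two classes apart. Suppose that the classes have prior probabilities $c_0,c_1>0$ and densities $p_0,p_1$ on $\mathbb R^d$. Their Henze-Penrose (HP) divergence is
$$
D_c=\frac1{4c_0c_1}\left[\int\frac{(c_0p_0-c_1p_1)^2}{c_0p_0+c_1p_1}\,\mathrm dx-(c_0-c_1)^2\right].
$$
With $u_c=4c_0c_1D_c+(c_0-c_1)^2$, the Bayes error lies between $\frac12-\frac12\sqrt{u_c}$ and $\frac12-\frac12u_c$ [2].

One can estimate $D_c$ by building a graph on the pooled sample and counting the edges between the classes. The Friedman-Rafsky (FR) statistic uses the minimal spanning tree [3, 4]. Sekeh, Oselio and Hero [1] proposed using Rosenbaum's cross-match statistic $\mathcal A_N$ [5] instead, on the grounds that its variance does not depend on the dimension. The formula behind this proposal assumes $p_0=p_1$. A divergence estimator is needed when $p_0\ne p_1$, and its variance in that case is the subject of this paper.

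Let $V_d(N)$ be the supremum of $\operatorname{Var}\mathcal A_N$ over all pairs of densities on $\mathbb R^d$, for fixed priors, Euclidean distance and even $N$. Trivially $V_d(N)\le N^2$. We prove that
$$
V_1(N)=O(N),\qquad V_d(N)\ge \frac{N^2}{(\log N)^{C}}\quad\text{for } d\ge3\text{ and large }N. \tag{1}
$$
One pair of smooth bounded densities, with unbounded support, gives the lower bound for all large even $N$. For this pair the FR estimator has standard deviation $O(N^{-1/2})$, while that of the cross-match estimator decays more slowly than every power of $N$. The densities are specially constructed, and we make no such claim about any standard parametric family.

The mechanism is simple. Imagine $\sqrt N$ layers of about $\sqrt N$ points, where each point must be matched into an adjacent layer. The number of edges between layers $t$ and $t+1$ is then an alternating sum of the first $t$ layer sizes, so it typically fluctuates by $\sqrt N$. Summed over even $t$, these fluctuations reinforce one another and reach order $N$.

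The difficulty is to impose such a rule on independent points in $\mathbb R^3$. Nearby points pair with each other, and a typical point has only a bounded number of competing partners. We therefore replace each point of a layer by a large percolation cluster that behaves exactly like one vertex of high degree.

Section 2 reviews related work. Section 3 defines the statistic and proves the linear upper bounds. Section 4 constructs a finite configuration in $\mathbb R^3$. Section 5 determines its optimal matchings and proves the main theorem, and Section 6 concludes.

## 2. Related Work

Henze and Penrose [4] proved that the FR test is consistent. Convergence rates for the FR estimator are given in [8], and limit laws for tests based on stabilizing graphs in [9].

Rosenbaum [5] found the null distribution of the cross-match statistic, and Arias-Castro and Pelletier [6] established consistency. Our results do not conflict with consistency. The argument in [1] assumes that two additional points change $\mathcal A_N$ by a bounded amount, which would imply $\operatorname{Var}\mathcal A_N=O(N)$. The closest earlier result under alternatives is due to Mukherjee, Agarwal, Zhang and Bhattacharya [7]. They prove a central limit theorem at scale $\sqrt N$, after centering at the conditional mean given the pooled sample. Theorem 1 shows that in general no deterministic centering can replace this one when $d\ge3$, even at scale $N^{1-\epsilon}$.

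The *length* of the optimal matching is known to concentrate [10, 11], but this does not control which edges are used. Stability under worst-case insertions on the line is studied in [12].

Several ingredients of our proof are borrowed.

- The reduction of matching to parities is the theory of $T$-joins [13].
- Perfect matchings of line graphs come from the theorem of Sumner and Las Vergnas [14]. Its relevance to diluted lattices was observed in [15], and maximum matchings of diluted bipartite lattices are studied in [16].
- Lemma 1 is in the spirit of Enflo's cube inequality [17].
- The dyadic flow in Lemma 6 follows the idea of Ajtai, Komlós and Tusnády [18].
- The percolation inputs are from [19, 20, 21].

## 3. The Cross-Match Test Statistic

Let $(x_i,y_i)$, $1\le i\le N$, be i.i.d., with $P(y_i=1)=c_1$ and with $x_i$ having density $p_{y_i}$ given $y_i$. Throughout, $N$ is even, $m=\sum_i y_i$ and $n=N-m$. Let $M^*$ be a perfect matching of the points with minimum total Euclidean length, chosen without reference to the labels. The statistic and the estimator of [1] are
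$$
\mathcal A_N=\sum_{\{i,j\}\in M^*}\mathbf 1\{y_i\ne y_j\},\qquad \widehat D_N=1-\frac{N}{mn}\mathcal A_N,
$$
with $\widehat D_N=0$ if $mn=0$. If $p_0=p_1$, then by [5]
$$
\operatorname{Var}(\mathcal A_N\mid m)=\frac{2m(m-1)n(n-1)}{(N-3)(N-1)^2}.
$$
Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Proposition 1.** *For all densities on $\mathbb R^d$, the FR statistic has variance at most $C_dN$, where $C_d$ depends only on $d$. For all densities on $\mathbb R$, $\operatorname{Var}\mathcal A_N\le CN$.*

**Proof:** Inserting a point changes the FR statistic by at most a constant depending on $d$ [4, Lemma 1]. The first claim is the standard consequence, by the Efron-Stein inequality.

On the line, $M^*$ pairs consecutive order statistics, so we may take the pooled law to be uniform on $[0,1]$. Let $h_i$ indicate that the $i$th and $(i+1)$st order statistics have different labels. Then
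$$
2\mathcal A_N=\sum_i h_i+\sum_i(-1)^{i+1}h_i .
$$
The first sum is the FR statistic. In the square of the second sum, the terms with $|i-j|\le1$ contribute at most $3N$.

Every other term involves four points $x<x'<z<z'$. Put $u=x'-x$, $u'=z'-z$, $v=z-x'$ and $v'=1-u-u'-v$. The remaining points must avoid $(x,x')$ and $(z,z')$, and each one in $(x',z)$ changes the sign. They therefore contribute the factor $(v'-v)^{N-4}$, where $|v'-v|=1-u-u'-2\min(v,v')$. The expected total of these terms is at most
$$
2N^4\int e^{-(N-4)(u+u'+2\min(v,v'))}\,\mathrm dx\,\mathrm du\,\mathrm du'\,\mathrm dv=O(N).\qquad\square
$$

For the lower bound we first consider samples from a finite set $\Sigma\subset\mathbb R^3$ of *sites*. Call a site *occupied* if it receives an odd number of points, and let $T$ be the set of occupied sites. A *$T$-join* is a loopless multigraph on $\Sigma$ whose set of odd-degree vertices is $T$. Let $F(T)$ be the least length of a $T$-join. By the triangle inequality, the edges of positive length in any minimum matching form a shortest $T$-join. Also,
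$$
|F(T\triangle\{z,z'\})-F(T)|\le|z-z'|. \tag{2}
$$

The next lemma shows that a chain of closely spaced sites transports parity almost for free, whatever the other sites are.

**Lemma 1.** *Let $T$ be uniform among the even subsets of $\Sigma$. Let $z_0,\dots,z_q$ be distinct sites with $\sum_i|z_i-z_{i-1}|^2\le\sigma^2$. Then for $u>0$,*
$$
P\big(|F(T\triangle\{z_0,z_q\})-F(T)|>u\big)\le4e^{-u^2/(2\sigma^2)}.
$$

**Proof:** Take fair bits $\xi_1,\dots,\xi_q$, independent of each other and of $T$. Obtain $T_\xi$ from $T$ by toggling the pair $\{z_{i-1},z_i\}$ whenever $\xi_i=1$. Then $T_\xi$ has the law of $T$, and $T_\xi\triangle\{z_0,z_q\}=T_{1-\xi}$. Given $T$, the variables $F(T_\xi)$ and $F(T_{1-\xi})$ have the same mean. By (2) and McDiarmid's inequality, each differs from this mean by more than $u/2$ with probability at most $2e^{-u^2/(2\sigma^2)}$. $\square$

## 4. Construction of the Sites

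Let $k$ be a large integer, and put
$$
L=2^k,\qquad \ell=L^2,\qquad K=2k^2,\qquad s=k^3,\qquad r=2k^5 .
$$
We construct a set $\Sigma_k$ of at most $L^4k^C$ sites. "With high probability" (w.h.p.) means with failure probability $O(e^{-ck^{3/2}})$. This property survives a union bound over $L^C$ events.

### 4.1. Percolation on the diamond lattice

Let $\Lambda=\{x\in(2\mathbb Z)^3: x_1+x_2+x_3\in4\mathbb Z\}$. The diamond lattice $\mathbb D$ has vertex set $\Lambda\cup(\Lambda+(1,1,1))$. Each $x\in\Lambda$ is joined to the four points $x+e$ with $e\in\{\pm1\}^3$ and $e_1e_2e_3=1$. We regard the third coordinate as vertical. The graph is transitive and has two elementary properties.

- The midpoints of two edges are at distance $\sqrt2$ if the edges share a vertex, and at distance at least $2$ otherwise.
- Every vertex has two downward edges, with opposite horizontal displacements in $\{\pm1\}^2$. The same holds upward.

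Declare each edge open independently with probability $1/2$. We use two published results.

First, suppose that a nontrivial group of automorphisms acts freely on a graph with $p_c<1$, and that the graph and its quotient are quasi-transitive. Then the graph has a strictly smaller critical probability than its quotient [19]. The quotient of $\mathbb D$ by the translation $(0,0,4)$ is the square lattice, where $p_c=1/2$ [20]. Hence our percolation is supercritical.

Second, let $B(x,\rho)$ denote a ball in the graph metric. A *crossing* of it is an open path within it from $B(x,\rho/10)$ to its boundary. Let $E(x,\rho)$ be the event that a crossing exists and that all open paths in $B(x,\rho/2)$ from $B(x,\rho/5)$ to $\partial B(x,\rho/2)$ are connected within $B(x,\rho)$. For supercritical percolation on a transitive graph of polynomial growth, [21, Proposition 1.3] gives
$$
P(E(x,\rho))\ge1-e^{-\sqrt\rho}\quad\text{for all large }\rho. \tag{3}
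$$
These events glue together. Suppose that $E(x,\rho)$ holds, $\rho\le\rho'\le1.1\rho$, and $x'$ is within graph distance $\rho/20$ of $x$. A crossing of $B(x',\rho')$ starts in $B(x,\rho/5)$ and leaves $B(x,\rho/2)$. It is therefore connected within $B(x,\rho)$ to every crossing of $B(x,\rho)$.

Consider the subgraph of $\mathbb D$ induced by a box $I\times I'\times[1,4r]$, where the intervals $I,I'$ have lengths between $4r$ and $k^C$. A *base vertex* is a vertex on the top or bottom face, at distance at least $2r$ from the side faces. It is *long* if its open cluster in the box reaches sup-norm distance $r$ from it.

**Lemma 2.** *Each base vertex is long with probability at least an absolute constant $c_*>0$. W.h.p. all long base vertices lie in one open cluster of the box.*

**Proof:** We treat the top face, since the bottom face is symmetric. Let $u_0,u_1,\dots$ be any path in $\mathbb D$ that descends at every step, and put $\rho_i=10\lfloor i/20\rfloor\le i/2$. By (3), there is an absolute constant $i_0$ such that all the events $E(u_i,\rho_i)$, $i\ge i_0$, hold together with probability at least $1/2$. For $i_0$ large, successive crossings are then connected.

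With probability bounded below, the first $i_0$ edges of the path and all edges of $B(u_{i_0},\rho_{i_0})$ are open. Harris's inequality now gives, for every $i\ge i_0$,
$$
P\big(u_0\text{ is connected to a crossing of }B(u_i,\rho_i)\big)\ge c_*. \tag{4}
$$
Here the connection uses only those first edges and the balls $B(u_j,\rho_j)$ with $i_0\le j\le i$. All of them lie below $u_0$. Within distance $r$ of a base vertex the box agrees with a half-space, so taking $i=2r$ proves the first claim.

Fix a base vertex $v$. For $0\le j\le k^2$, let $R_j$ be the part of the box within sup-norm distance $2sj$ of $v$. Reveal the edges inside $R_0,R_1,\dots$ in turn. If $v$ is long, then for each $j<k^2$ it is connected inside $R_j$ to some $u_0$ at distance exactly $2sj$. Choose such a $u_0$ using the revealed edges only.

From $u_0$ there is a descending path whose sup-norm distance from $v$ increases at every step. For this path, (4) with $i=s$ involves only unrevealed edges of $R_{j+1}$. Call a vertex *deep* if it is at distance at least $s$ from all faces of the box. Then $u_s$ is deep. Hence the probability that $v$ is long, but is not connected to a crossing of $B(x,\rho_s)$ for any deep $x$, is at most $(1-c_*)^{k^2}$.

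By (3), w.h.p. $E(x,\rho_s)$ holds for every deep $x$. Any two deep vertices are joined by a sequence of deep vertices with bounded steps, so gluing connects all these crossings. $\square$

### 4.2. Terminals, ports and beams

For $z\in4\mathbb Z^2$, the upper *terminal* at $z$ is the edge of $\mathbb D$ from $(z,4r)$ to $(z+(1,1),4r+1)$. The lower terminal at $z$ runs from $(z+(1,1),1)$ to $(z,0)$. Their midpoints have the same horizontal position. We attach selected terminals to a box as pendant edges at base vertices, keeping those on the same face at least $4r$ apart.

An open terminal is *long* if its base vertex is long. Any other open terminal is *odd* or *even* according to the number of edges in its open cluster, itself included. Such a cluster contains no other terminal.

The states of different terminals depend on disjoint sets of edges, so they are independent. They are identically distributed, by translations and the symmetry $x\mapsto(1,1,4r+1)-x$. A terminal is long with probability $\alpha\ge c_*/2$ and odd with probability $\gamma\in[1/8,1/2]$.

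A *port* at $z\in4\mathbb Z^2$ consists of $\tau$ terminals on one face. In complex notation, their positions are
$$
z+4r(2+\mathrm i)^j(2-\mathrm i)^{\tau-j},\qquad 1\le j\le\tau .
$$
These points are distinct and lie on a circle of radius $R=4r\,5^{\tau/2}$. A port is

- *blocked* if it has an odd terminal;
- *live* if it has no odd terminal and at least one long terminal;
- *loose* otherwise.

Thus $p_{\rm live}+p_{\rm loose}=(1-\gamma)^\tau\ge2^{-\tau}$ and $p_{\rm loose}=(1-\gamma-\alpha)^\tau\le(1-\alpha)^\tau(1-\gamma)^\tau$. We fix $\tau=\lceil C\log k\rceil$ so that
$$
p_{\rm loose}\le k^{-5}p_{\rm live},\qquad p_{\rm live}\ge k^{-C},\qquad p_{\rm blocked}\ge1/8. \tag{5}
$$
Put $J=\lceil k^2/p_{\rm live}^2\rceil$ and $Z=10R^2$. Both are at most $k^C$.

Divide the horizontal plane into square *tiles* of side $8Z(J+1)$. Group them into cells of $3K\times3K$ tiles, indexed by $\mathbb Z^2$. A *beam* is a box as in Section 4.1 that lies over a row or column of $9K$ tiles, with a margin of width $1$ removed.

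There are $\ell+1$ layers of beams, each cut from its own copy of $\mathbb D$. Each layer has one *pool* of $K$ beams for every $a=(i,j)\in\{1,\dots,L\}^2$.

- In an odd layer, the beams of pool $(i,j)$ run across the cells $(i-1,j)$, $(i,j)$ and $(i+1,j)$. They occupy the first, second or third group of $K$ rows of these cells, according to $i\bmod3$.
- In an even layer, the roles of the two coordinates are exchanged.
- In layer $1$, only $K/2$ beams of each pool are kept.

Beams in one layer are disjoint. Two beams from pools $a,a'$ in consecutive layers share one tile if $|a-a'|_\infty\le1$, and none otherwise.

Over each shared tile, put $J$ ports on top of the lower beam and $J$ facing ports under the upper beam. Their positions are $8Z(j,j)$, $1\le j\le J$, measured from the corner of the tile.

### 4.3. Realization by balls

Let $\delta=1/100$ and $b=2^{-1/2}+\delta/2$. Place a ball of radius $b$ at the midpoint of every edge of every beam, terminals included. The *overlap* of two intersecting balls is the sum of their radii minus the distance between their centers. Balls of adjacent edges have overlap $\delta$.

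Give each port one more ball, its *hub*. Its center lies on the axis of the circle of terminal midpoints, at distance $Z$ from the plane of that circle, on the side away from the beam. Its radius is $\sqrt{Z^2+R^2}-b+\delta$, so it has overlap $\delta$ with each terminal of the port. A hub is called blocked, live or loose when its port is.

Since $\sqrt{Z^2+R^2}-Z\le1/20$, the hub stays at least $0.6$ from that plane. The nonterminal balls of the beam lie entirely on the other side of the plane.

Two facing hubs form a *link*. Links between layers $t$ and $t+1$ are said to be at *level* $t$. Define
$$
\lambda_t=\frac{1+(t\bmod3)}{20}\quad(1\le t\le\ell),\qquad\lambda_{\ell+1}=0,\qquad w_t=\lambda_t+\lambda_{t+1}.
$$
Then $0<w_t\le1/4$ and $w_{t-1}\ne w_t$. Translate the layers vertically so that the two hubs of each link at level $t$ have overlap $\delta w_t$.

Let $\Gamma$ be the intersection graph of the balls, in which the weight of an edge is its overlap divided by $\delta$. Links have weight $w_t$, and all other edges have weight $1$. Within a beam, $\Gamma$ consists of the line graph of the beam together with its hubs. The construction has the following properties.

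- Two balls that are not adjacent in $\Gamma$ are at distance at least $1/2$.
- The radii lie in $[1/2,k^C]$, and the degrees in $\Gamma$ are at most $\tau+6$.
- No point lies in three closed balls. Indeed, every triangle of $\Gamma$ is equilateral with circumradius $\sqrt{2/3}>b$.
- All balls fit in a box of size $Lk^C\times Lk^C\times L^2k^C$.

### 4.4. Ground sites

We now add sites to which unmatched ball centers can be joined.

**Lemma 3.** *There is a set of at most $L^4k^C$ ground sites, lying outside all the open balls, with two properties.*

1. *For each ball center $u$, some ground site $\bar u$ lies on the boundary of its ball.*
2. *Any two ground sites are joined by a chain of ground sites whose squared steps sum to at most $k^{-2}$.*

**Proof:** Call a point *free* if it lies in no open ball. On each sphere, the other balls cut out at most $\tau+6$ caps with disjoint closures. Two free points of a sphere can therefore be joined by a free curve of length at most $k^C$: follow a great circle and go around the caps that it meets. The spheres of adjacent balls share a free circle.

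By a volume bound, the segment between free points $x,y$ meets at most $k^C(|x-y|+1)$ balls. Replace its covered parts by curves on these spheres. This gives a free curve from $x$ to $y$ of length at most $k^C(|x-y|+1)$.

Cover the configuration by a column of at most $Lk^C$ cubes, whose common side is a power of two and at most $Lk^C$. Subdivide them dyadically down to unit cubes. For each dyadic cube $Q$, choose a free point $z_Q$ within $k^C$ of its center. Choose a free point $\bar u$ on each sphere. Now draw three kinds of free curves.

- Join each $\bar u$ to $z_Q$ for a unit cube $Q$ containing it. Cut this curve into $k^{C'}$ equal arcs.
- For each nonmaximal cube $Q$, of side $h$, join $z_Q$ to the point of its parent. The length is at most $hk^C$. Cut this curve into $h^2k^{C'}$ equal arcs.
- Join the points of the maximal cubes in order, by one curve of length at most $L^2k^C$. Cut it into $L^4k^{C'}$ equal arcs, and also at those points.

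The ground sites are the endpoints of all the arcs. For a large integer $C'$, the squared arc lengths on each curve sum to at most $k^{-4}$. Any two ground sites are connected through $O(k)$ curves, which proves property 2.

There are at most $L^4k^C$ balls and at most $L^4k^C/h^3$ cubes of side $h$. Summing over dyadic $h$ bounds the number of sites. $\square$

Let $\Sigma_k$ consist of the ball centers and the ground sites. Color a site *red* if it is the center of a hub on a link at an even level $t<\ell$. Color all other sites *blue*.

## 5. Variance of the HP-Divergence Estimator

In Lemmas 4–7, $T$ is uniform among the even subsets of $\Sigma_k$. The ball centers are then occupied independently with probability $1/2$. We declare an edge of a beam open when its midpoint is occupied. Let $\Gamma_T$ be the subgraph of $\Gamma$ induced by the occupied centers.

**Lemma 4.** *W.h.p. every shortest $T$-join has degree one at occupied centers and degree zero at other centers, and its edges between centers form a maximum-weight matching of $\Gamma_T$.*

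**Proof:** By Lemmas 1 and 3, w.h.p.
$$
F(T\triangle\{z,z'\})\ge F(T)-\delta/40\quad\text{for all distinct ground sites }z,z'. \tag{6}
$$
Let $G$ be a shortest $T$-join, and write $b_u$ for the radius of the ball at $u$. Each modification below changes the parity of the degree at two ground sites or at no site. By (6), it cannot save more than $\delta/40$ in length.

Suppose that $G$ has an edge $uv$ between centers that are not adjacent in $\Gamma$. Replacing it by $u\bar u$ and $v\bar v$ saves at least $1/2$, which is impossible.

Suppose that a center $u$ has two incident edges. Delete both, and for each deleted edge $uv$ that ends at a center, add $v\bar v$. This saves at least $2(b_u-\delta)$, which is impossible.

So the degrees are as claimed. The edges between centers form a matching $M$ of $\Gamma_T$. Every other occupied center $u$ is joined to a ground site, by an edge of length at least $b_u$.

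All weights are multiples of $1/20$. If $M$ does not have maximum weight, some component of its symmetric difference with an optimal matching therefore gains weight at least $1/20$. Exchange edges along this path or cycle. Delete the ground edge at an endpoint that becomes matched, and add $u\bar u$ at an endpoint $u$ that becomes unmatched. An edge $uv$ of weight $w$ has length $b_u+b_v-\delta w$, so this saves at least $\delta/20$, which is again impossible. $\square$

For a beam $\beta$, let $g(\beta)$ be the number of open edges in clusters containing a long terminal, plus the number of occupied live hubs. Call $\beta$ *odd* if $g(\beta)$ is odd.

Define a weighted multigraph $\Gamma^*$ whose vertices are the odd beams and the occupied loose hubs. A link is an edge of $\Gamma^*$ if both its hubs are occupied and each is either loose or a live hub of an odd beam. In the latter case, the beam is the endpoint of the edge.

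**Lemma 5.** *Suppose that in each beam all long terminals lie in one cluster. Then the links in any maximum-weight matching of $\Gamma_T$ form a maximum-weight matching of $\Gamma^*$.*

**Proof:** Fix a beam, and call the cluster of its long terminals the main cluster. Let $o$ be the number of other clusters with an odd number of edges. Let $h_{\rm blocked}$ and $h_{\rm loose}$ count its occupied hubs of these two types. We claim that a maximum matching of the part of $\Gamma_T$ belonging to this beam leaves exactly
$$
(g\bmod2)+o-h_{\rm blocked}+h_{\rm loose} \tag{7}
$$
vertices unmatched.

To attain (7), match each occupied blocked hub to an odd terminal and each occupied live hub to a long terminal. Terminals are pendant edges, so what remains of each cluster is connected or empty. The line graph of a connected graph has a matching that misses at most one vertex [14]. Applying this to every cluster gives (7).

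For the converse, delete the occupied blocked hubs. The main cluster, the occupied live hubs and the even clusters attached to them form a component with the parity of $g$. Each occupied loose hub, with its even clusters, forms an odd component. So does each of the $o$ odd clusters. Each deleted hub can be matched into at most one of these components, which proves the claim.

Now reserve some occupied hubs of the beam for links, of which $i$ are blocked and $j$ are live. By (7), the maximum size of a matching inside the beam drops by
$$
i+\lceil j/2\rceil\quad\text{if $g$ is even},\qquad i+\lfloor j/2\rfloor\quad\text{if $g$ is odd}.
$$
If this loss is positive, it is at least $(i+j)/3$. The corresponding $i+j$ links weigh at most $(i+j)/4$. Removing them and rematching inside the beam would then increase the total weight.

An optimal matching therefore has zero loss in every beam. A set of links between occupied hubs has zero loss everywhere exactly when it is a matching of $\Gamma^*$. All such sets allow the same total weight inside the beams. $\square$

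A link *pins* a beam in layer $t$ if it joins an occupied live hub of that beam to an occupied loose hub and has weight greater than $\lambda_t$. The weight condition fails only for links at level $\ell$, seen from layer $\ell$. A beam is *active* if it is odd and not pinned. Let $Q_t(a)$ count the active beams in pool $a$ of layer $t$, and put $Q_t=\sum_aQ_t(a)$.

The *switch* of a beam is the first of its hubs, in a fixed order, that is live and faces a blocked hub, if there is one. The set of switches is determined by the open edges. Let $\mathcal F$ record the states of all edges and the occupancies of all hubs other than switches. Pinning is $\mathcal F$-measurable, and toggling a switch changes the parity of its own beam only. Consequently,
$$
\text{given $\mathcal F$, the beams with switches have independent fair parities.} \tag{8}
$$

**Lemma 6.** *W.h.p. every beam has a switch, $Q_t(a)\ge K/3$ for all $a$ and all $t\ge2$, and $\Gamma^*$ has a matching between active beams that covers every active beam in layers $1,\dots,\ell$.*

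**Proof:** *Links.* The types of the ports are independent. By (5) and the choice of $J$, a given beam lacks a switch with probability at most $e^{-k^2/8}$. Two beams sharing a tile lack a link between occupied live hubs with probability at most $e^{-k^2/4}$. So w.h.p. all switches exist, and any two odd beams sharing a tile are adjacent in $\Gamma^*$.

A beam has at most $18KJ$ links. It is therefore pinned with probability at most $18KJp_{\rm live}p_{\rm loose}=O(1/k)$.

Form the *pool graph*, in which $(a,t)$ is adjacent to $(a',t+1)$ when $|a-a'|_\infty\le1$. We will put nonnegative loads on its edges. They will total $Q_t(a)$ at each pool with $t\le\ell$, and at most $Q_{\ell+1}(a)$ at each pool of the last layer.

*Mean loads.* Let $\kappa_t(a)$ be half the expected number of unpinned beams in the pool. By (8),
$$
EQ_t(a)=\kappa_t(a)+O(Ke^{-k^2/8}).
$$
Uniformly in $a$ and $t$, we have $\kappa_1(a)=K/4+o(K)$ and $\kappa_t(a)=K/2+o(K)$ for $t\ge2$. The probability of being pinned depends only on the number of links that can pin the beam. Hence $\kappa_t(a)$ does not depend on $t$ for $3\le t\le\ell-1$.

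Set $v_0(a)=0$ and $v_t(a)=\kappa_t(a)-v_{t-1}(a)$. This sequence has period two for $2\le t\le\ell-1$, so $v_t(a)=K/4+o(K)$ uniformly for $1\le t\le\ell$.

Put load $K/100$ on every edge with $a\ne a'$. Load the edge from $(a,t)$ to $(a,t+1)$ so that the upward edges at $(a,t)$ total $v_t(a)$. The downward edges at $(a,t+1)$ then also total $v_t(a)$. Every load is at least $K/100$, and the total at $(a,t)$ is $\kappa_t(a)$ for $t\le\ell$.

*Fluctuations.* On the grid $\{1,\dots,L\}^2\times\{1,\dots,\ell\}$, define
$$
\xi(a,t)=(-1)^{t+1}\big(Q_t(a)-\kappa_t(a)\big).
$$
Whether a beam is active depends only on its own sites and on the types and occupancies of the hubs facing it. These events are therefore independent among beams of odd layers, and likewise among beams of even layers. Apply Hoeffding's inequality to each family. W.h.p., for every box $W$ of the grid,
$$
\Big|\sum_{W}\xi\Big|\le3k^{7/4}|W|^{1/2}. \tag{9}
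$$
In the same way, w.h.p. $Q_t(a)=K/2+o(K)$ for all $a$ and $2\le t\le\ell+1$.

We construct a flow with net outflow $\xi$ at each grid point, which may exit into layer $\ell+1$. For $0\le j\le k$, let $\xi^{(j)}$ be the average of $\xi$ over dyadic cubes of side $2^j$. By (9), $|\xi^{(j)}|\le3k^{7/4}2^{-3j/2}$.

A function bounded by $H$ with sum zero on a cube of side $h$ is the net outflow of a flow bounded by $ChH$. To see this, equalize the function along lines in each of the three directions in turn. Apply this to $\xi^{(j)}-\xi^{(j+1)}$ and sum over $j$. Since $\sum_j2^{-j/2}<\infty$, this handles $\xi-\xi^{(k)}$ with a flow of size $O(k^{7/4})$.

The function $\xi^{(k)}$ is constant on each layer, and we send it straight up. When $L$ divides $t$, (9) bounds the resulting flow above each point of layer $t$ by
$$
3k^{7/4}L^{-2}(L^2\ell)^{1/2}=3k^{7/4}.
$$
Between such values of $t$ this flow is linear in $t$, so the same bound holds.

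Reroute each horizontal step $(a,t)\to(a',t)$ through $(a',t+1)$. This gives a flow on the pool graph of size $O(k^{7/4})=o(K)$. Add to each load the flow from its odd-layer end to its even-layer end. The loads stay nonnegative and now total $Q_t(a)$ for $t\le\ell$. In the last layer they total $K/4+o(K)\le Q_{\ell+1}(a)$.

*Rounding.* The pool graph is bipartite, so the same constraints have an integer solution. Active beams in adjacent pools are all adjacent in $\Gamma^*$. The integer loads therefore give the required matching. $\square$

Let $\mathcal E$ be the event that the conclusions of Lemmas 4 and 6 and the hypothesis of Lemma 5 hold. It depends only on $T$. By Lemmas 2, 4 and 6, it holds w.h.p.

**Lemma 7.** *On $\mathcal E$, all shortest $T$-joins have the same number $\Phi(T)$ of red-blue edges. Moreover,*
$$
\sup_{z\in\mathbb R}P\big(\mathcal E\cap\{|\Phi(T)-z|\le L^4\}\big)=O(1/k).
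$$

**Proof:** Work on $\mathcal E$, and assign prices to the vertices of $\Gamma^*$.

- An active beam in layer $t$ has price $\lambda_t$.
- An odd pinned beam has the weight of its heaviest pinning link as its price.
- On a link between two occupied loose hubs, each hub has half the weight as its price.
- All other loose hubs have price zero.

The weight of every edge is at most the sum of its two prices. Call the edge *tight* if equality holds.

Take the matching of Lemma 6. Add a heaviest pinning link for each odd pinned beam, and all links between two occupied loose hubs. Each hub lies on only one link, so this is a matching. It uses only tight edges and covers every vertex of positive price, so its weight equals the sum of all prices. It follows that *every* maximum-weight matching of $\Gamma^*$ has these two properties.

Consider any such matching. In a layer $t<\ell$, the tight edges at an active beam all lead to active beams. If $X_t$ counts the matched pairs of active beams at level $t$, then $X_0=0$ and $X_{t-1}+X_t=Q_t$. Thus
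$$
X_t=\sum_{t'\le t}(-1)^{t-t'}Q_{t'}\qquad(t<\ell).
$$
Each odd pinned beam uses one of its heaviest pinning links. Since $w_{t-1}\ne w_t$, the level of that link is determined. Let $U_t$ count the odd pinned beams for which this level is $t$, together with the links at level $t$ between two occupied loose hubs. Exactly $X_t+U_t$ links are used at level $t<\ell$.

By Lemma 4, each occupied red site has degree one in a shortest $T$-join, and other red sites have degree zero. The edge at an occupied red site ends at a blue site unless it is a link. Lemma 5 now gives
$$
\Phi(T)=\#\{\text{occupied red sites}\}-2\sum_{t<\ell,\ t\text{ even}}(X_t+U_t). \tag{10}
$$

Use (10) to define $\Phi$ outside $\mathcal E$ as well. The event $\mathcal E$ is contained in the $\mathcal F$-measurable event that all switches exist and that layers $1,\dots,\ell/2$ contain at least $KL^4/7$ unpinned beams. Condition on $\mathcal F$ within this larger event.

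By (8), $\Phi$ is an affine function of independent fair bits, namely the indicators that the beams are odd. An unpinned beam in a layer $t'\le\ell/2$ enters $X_t$ with the same sign for all even $t\in[t',\ell)$. Its switch contributes at most one to the first term of (10). Its coefficient therefore has absolute value at least $\ell/2-1\ge\ell/4$.

By the Littlewood-Offord inequality of Erdős [22], $\Phi$ falls in any given open interval of length $\ell/4$ with conditional probability at most $(KL^4/7)^{-1/2}$. An interval of length $2L^4$ is covered by $O(L^2)$ such intervals. Its probability is therefore $O(K^{-1/2})=O(1/k)$. $\square$

We can now combine the configurations $\Sigma_k$ into one pair of densities.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, fix priors $c_0,c_1>0$, and let $\epsilon>0$. There are infinitely differentiable densities $p_0,p_1$ on $\mathbb R^d$, bounded together with each of their derivatives and of unbounded support, such that $|p_1-p_0|\le\epsilon p_0$ and, as $N\to\infty$ through the even integers,*
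$$
\sup_{z}P\Big(|\mathcal A_N-z|\le\frac N{(\log N)^C}\Big)\to0,\qquad
\sup_{z}P\Big(|\widehat D_N-z|\le\frac1{(\log N)^C}\Big)\to0. \tag{11}
$$
*In particular, for all large even $N$,*
$$
\operatorname{Var}\mathcal A_N\ge\frac{N^2}{2(\log N)^{2C}},\qquad\operatorname{Var}\widehat D_N\ge\frac1{2(\log N)^{2C}} .
$$

**Proof:** *The pooled density.* Fix $C_0$ and a large $k_0$ such that $|\Sigma_k|\le16^kk^{C_0}$ for $k\ge k_0$. Regard $\Sigma_k$ as a subset of $\mathbb R^d$. Let $\nu_k$ spread mass $1/2$ uniformly over the red sites and mass $1/2$ uniformly over the blue sites.

Dilate $\Sigma_k$ so much that the unit balls around its sites are disjoint and the following holds. If at most $32^k$ points lie in these unit balls, then any minimum matching remains minimum after the points are moved to their sites. This is possible because matchings of at most $32^k$ points placed on the sites have only finitely many lengths.

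Convolve $\nu_k$ with a fixed smooth density supported in the unit ball, and call the result *component $k$*. Let $r_k$ be the radius of a ball containing it. Translate the center of that ball to $z_k=S_ke_k$, where $e_k$ is the unit vector at angle $1/k$ in a fixed plane.

Choose the numbers $S_k$ successively, increasing very rapidly. From $z_k$, the earlier components are then seen almost in direction $-e_k$, and a later component $j$ almost in direction $e_j$. We can thus arrange that any two points $v,v'$ of other components subtend an angle at most $\pi-1/(4k^2)$ at $z_k$, and are at distance at least $S_k/2$ from it. By the cosine rule, for $S_k$ large enough,
$$
|v-z_k|+|v'-z_k|-|v-v'|\ge cS_k/k^4>4r_k. \tag{12}
$$
If two matching edges $xv$ and $x'v'$ left component $k$, then (12) shows that $xx'$ and $vv'$ would be shorter in total. So at most one edge of $M^*$ leaves a component, and none leaves a component that receives an even number of points.

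Let $p$ be the mixture of the components, with weights $\pi_k$ proportional to $k^{-2}$ for $k\ge k_0$. Note that $\pi_k\ge k^{-2}$. Each sample point inherits the color of its site. Let $B_N$ count the red-blue edges of $M^*$.

*Fluctuations of $B_N$.* Let $k$ be the largest integer with $16^kk^{C_0+4}\le N$. Consider the indices $j\in(k-\log_2k,\,k]$, and let $N_j$ be the number of points in component $j$. For large $N$, all these indices satisfy $N\le32^j$. With probability tending to one, they all satisfy $N_j\ge N\pi_j/2$.

For a nonempty set $I$ of these indices,
$$
E(-1)^{\sum_{j\in I}N_j}=\Big(1-2\sum_{j\in I}\pi_j\Big)^N\in\big[0,e^{-2N/k^2}\big].
$$
Hence the probability that all these $N_j$ are odd is $O(1/k)$.

Condition on the counts, and choose such a $j$ with $N_j$ even and $N_j\ge N\pi_j/2$. Condition also on all points outside component $j$. Their contribution to $B_N$ is then fixed, since the minimum matching is almost surely unique.

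Let $T$ be the set of occupied sites in component $j$. For $U\subset\Sigma_j$,
$$
E(-1)^{|T\cap U|}=(1-2\nu_j(U))^{N_j}.
$$
Every nontrivial character of the group of even subsets is represented by a nonempty $U$ with $\nu_j(U)\le1/2$. Also, $2N_j\nu_j(\{z\})\ge j^2/2$ for each site $z$. By Fourier inversion, the total variation distance between the law of $T$ and the uniform law on even subsets is at most
$$
\sum_{U\ne\emptyset}e^{-j^2|U|/2}=\big(1+e^{-j^2/2}\big)^{|\Sigma_j|}-1=o(1).
$$
By the choice of dilation, the matching in this component gives a shortest $T$-join. Lemma 7 applies with $L^4=16^j\ge16^k/k^4\ge N/(\log N)^{C_1}$, where $C_1$ is absolute. Therefore
$$
\sup_zP\big(|B_N-z|\le N/(\log N)^{C_1}\big)\to0. \tag{13}
$$

*The two classes.* For a small $\theta>0$, let $\eta=c_1+\theta$ on the red unit balls and $\eta=c_1-\theta$ on the blue ones. Put
$$
p_1=\frac{\eta p}{c_1},\qquad p_0=\frac{(1-\eta)p}{c_0}.
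$$
Each color has mass $1/2$, so these are densities. Both are mixtures of translates of one compactly supported smooth function, which gives the stated regularity. For small $\theta$ we have $|p_1-p_0|\le\epsilon p_0$.

Given the positions, the labels are independent with $P(y_i=1)=\eta(x_i)$. So $\mathcal A_N$ is a sum of $N/2$ independent indicators, with conditional mean
$$
\sum_i\eta(x_i)(1-\eta(x_i))+\sum_{\{i,j\}\in M^*}(\eta(x_i)-\eta(x_j))^2 .
$$
The first sum has bounded i.i.d. terms, and the second equals $4\theta^2B_N$. Hence, for deterministic numbers $a_N$,
$$
\mathcal A_N=a_N+4\theta^2B_N+O_P(\sqrt N),\qquad
\widehat D_N=1-\frac{\mathcal A_N}{c_0c_1N}+O_P(N^{-1/2}).
$$
Now (13) gives (11) with $C=C_1+1$. Taking $z$ to be the mean gives the variance bounds. $\square$

Theorem 1 and Proposition 1 prove (1). The theorem also shows that the bounded-increment assumption of [1] fails by a polynomial factor in mean square.

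**Corollary 1.** *For the densities of Theorem 1 and all large even $N$,*
$$
E(\mathcal A_N-\mathcal A_{N-2})^2\ge N/(\log N)^{2C},
$$
*where $\mathcal A_{N-2}$ is computed from the first $N-2$ observations.*

**Proof:** Group the observations into $N/2$ independent pairs. The Efron-Stein inequality and exchangeability give $\operatorname{Var}\mathcal A_N\le\frac N2E(\mathcal A_N-\mathcal A_{N-2})^2$. $\square$

## 6. Conclusion

The dimension-independent variance of the cross-match statistic does not extend from the null hypothesis to general alternatives. The worst-case variance is $O(N)$ on the line and $N^{2-o(1)}$ in every dimension $d\ge3$. The FR statistic has variance $O(N)$ in every fixed dimension, so for $d\ge3$ its worst case is better by a factor $N^{1-o(1)}$. Any unconditional limit theorem for the cross-match statistic at scale $\sqrt N$ in these dimensions needs assumptions beyond smoothness and a bounded likelihood ratio.

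We have not determined whether the logarithmic factor in (1) can be removed, or what happens when $d=2$. The construction uses the third dimension both to let beams cross and to connect the ground sites around them.
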